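# Discriminative Training of a Belief Net Is NP-hard with Three Training Instances

Claude

*Autonomous unpublished manuscript*

Greiner, Su, Shen and Zhou (GSSZ05, Theorem 2) proved that maximizing the conditional likelihood of an incomplete sample, over the CPtables of a given belief net structure, is *NP*-hard. Their reduction spends one training instance on each clause of a formula, so it leaves open whether the task is easy on small samples. We show that it is not.

Section A proves that the task is *NP*-hard with **three** instances (Theorem 1). It then proves that **twelve** instances make even approximation hard. With $O(1/\varepsilon)$ instances, it is hard to beat a coin flip by $\varepsilon$, even when almost perfect CPtables exist (Theorem 2). These results use only Boolean variables with at most two parents. Section B gives polynomial-time approximation algorithms for two instances (Proposition 3) and for any fixed number of complete instances (Proposition 4). Section C compares our bounds with earlier work and states what remains open.

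## A. Proofs

All variables take the values $+$ and $-$, identified with $\pm1$. The input is a structure with class variable $C$, together with $m$ instances $\langle \mathbf e_j,c_j\rangle$. Each $\mathbf e_j$ assigns values to some of the non-class variables. CPtables $\Theta$ are *legal* if every $P_\Theta(\mathbf e_j)$ is positive, and their score is then

$$\widehat{\mathrm{LCL}}(\Theta)=\frac1m\sum_{j=1}^m\ln P_\Theta(c_j\mid \mathbf e_j).$$

Legal tables with score $0$ are *perfect*. Let $\mathrm{OPT}$ be the supremum of the score. By continuity, it is also the supremum over strictly positive tables. Uniform tables score $-\ln2$, so $-\ln 2\le\mathrm{OPT}\le0$. Algorithms output rational tables.

A structure is *shallow* if each node has at most two parents and each directed path has at most two arcs.

**Theorem 1** *Given a shallow structure and three instances, it is NP-hard to decide whether perfect CPtables exist. Unless P = NP, no polynomial-time algorithm finds optimal CPtables for such inputs, even when promised that perfect ones exist.*

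**Proof:** The reduction is from 3SAT. We describe its wiring in a form that will also serve for Theorem 2.

**Routes.** The structure consists of:

- root nodes, namely a *source* $S$, the class $C$, and some *junctions*;
- disjoint small networks called *cells*;
- childless nodes called *links*, each with two parents.

Every arc either lies inside a cell or enters a link.

A *visit* to a cell specifies two of its nodes, the *entry* and the *exit*. It also specifies a *clamp*, which is a possibly empty assignment to other nodes of the cell. We draw a visit between two terminals $u$ and $v$ as the three-edge path

$$u \;-\; \text{entry}\;-\;\text{exit}\;-\;v .$$

Each of the two outer edges receives its own link, whose parents are the ends of that edge.

A *route* is a graph built from visits by series and parallel composition, which visits each cell at most once. Its first terminal is $S$ and its last is $C$. Its other terminals are junctions that no other route uses. The evidence $\mathbf e_R$ of a route $R$ sets all links of $R$ to $+$ and imposes all clamps of $R$.

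Give each edge $uv$ of $R$, oriented from $S$ towards $C$, the $2\times2$ matrix

$$M_{uv}(a,b)=\begin{cases}P(\text{link}=+\mid u=a,\ v=b)&\text{for an outer edge,}\\ P(u=a,\ v=b,\ \text{clamp})&\text{for a middle edge.}\end{cases}$$

The links of other routes are unobserved leaves, so they sum out. The cells, the junctions, $S$ and $C$ are mutually independent. Therefore

$$P(S=s,\,C=c,\,\mathbf e_R)=\sum_{x}\ \prod_{uv}M_{uv}(x_u,x_v)\prod_{\text{terminals }u}P(u=x_u), \tag{1}$$

where $x$ ranges over assignments to the vertices of $R$ with $x_S=s$ and $x_C=c$.

The right side equals $P(S=s)\,P(C=c)\,W_R(s,c)$, where the matrix $W_R$ is computed recursively:

- A visit has the product of its three edge matrices.
- A series composition at junction $u$ has $W_1\,\mathrm{diag}(P(u))\,W_2$.
- A parallel composition has the entrywise product $W_1\circ W_2$.

So (1) takes linearly many arithmetic operations to evaluate.

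**Layouts.** Let $\varphi$ be a 3-CNF formula. By adding clauses $z\vee z\vee\neg z$, we may assume that every variable occurs with both signs. Create one cell for each occurrence of a literal. We arrange visits to these cells in two ways.

- The *variable layout* has one group of two parallel branches for each variable $z$, and the groups are in series. The branch "$z$ true" visits all occurrences of $\neg z$ in series. The branch "$z$ false" does the same for the occurrences of $z$. A path through this layout corresponds to a truth assignment, and it visits exactly the occurrences that the assignment makes false.
- The *clause layout* has one group of three parallel visits for each clause, and the groups are in series. A path chooses one occurrence from each clause.

Thus $\varphi$ is satisfiable exactly when the two layouts have paths with no cell in common.

To *select* a path in a route, make all terminals uniform, and let every link of the route that is off the path equal $+$ with probability $1$. If all clamps have positive probability, each unused branch then has a constant positive matrix. Hence $W_R$ is proportional to the product of the edge matrices along the path.

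**The three instances.** Let every cell be $A\to V\leftarrow B$. The *red* route has the variable layout, with entry $A$ and exit $V$. The *blue* route has the clause layout, with entry $V$ and exit $B$. There are no clamps. This structure is shallow, and Table I gives the sample.

*Table I. The sample for Theorem 1. Blank entries and all other variables are missing.*

| $S$ | red links | blue links | $C$ |
|:-:|:-:|:-:|:-:|
| $-$ | all $+$ | | $-$ |
| $-$ | | all $+$ | $-$ |
| $+$ | all $+$ | all $+$ | $+$ |

We show that

> perfect CPtables exist  *iff*  $\varphi$ is satisfiable.

$\Leftarrow$**:** Select a red path and a blue path with no common cell. Let each link on these paths be $+$ exactly when its parents agree. Make every $A$ and $B$ uniform. Set $V=A$ in the cells on the red path, and $V=B$ in the other cells.

Both route matrices are now proportional to the identity. So the evidence of either route forces $C=S$ and allows both values of $S$. The third instance also has positive probability, because the assignment of $+$ to every node does. The tables are therefore perfect.

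$\Rightarrow$**:** Call an assignment to the vertices of a route, or of a part of a route, *supported* if all its factors in (1) are positive. Perfect tables pass two tests:

1. Each of the first two instances has evidence of positive probability, and its label has conditional probability $1$.
2. Some assignment $y$ to the vertices of both routes has $y_C=+$ and is supported on each route.

For the second test, take any completion of the third instance that has positive probability. We prove that any tables passing both tests yield a satisfying assignment.

Fix one of the routes. By the first test, it has a supported assignment $x$ with $x_S=x_C=-$. Consider a part in its series–parallel decomposition, with first vertex $s$ and last vertex $t$. Call this part *tight* if it has no supported assignment taking the value $x_s$ at $s$ and the value $y_t$ at $t$. The whole route is tight, again by the first test.

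If a parallel composition is tight, then one of its components is tight. Otherwise we could combine their assignments.

If a series composition with middle vertex $u$ is tight, then both components are tight. Indeed, an assignment of the first component with end values $x_s,y_u$ could be continued by $y$. An assignment of the second with end values $x_u,y_t$ could be preceded by $x$.

By induction, the route contains a path from $S$ to $C$ whose edges are all tight. That is, $M_{uv}(x_u,y_v)=0$ on each of them. We obtain such a path in both routes, using the same $y$.

Now take a cell on the red path, and let $x$ be the red assignment. Tightness gives

$$P(A=x_A,\ V=y_V)=0 .$$

The events $A=x_A$ and $B=y_B$ are independent, and both have positive probability. It follows that $P(V=-y_V,\ B=y_B)>0$. Since $y$ is supported on the blue route, we also have $P(V=y_V,\ B=y_B)>0$.

So column $y_B$ of this cell's blue matrix contains no zero, and the blue middle edge is not tight. The two paths therefore share no cell, and $\varphi$ is satisfiable.

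Finally, both tests run in polynomial time. The first uses (1). The second is a 2SAT problem, because each zero factor forbids one value or one pair of values. Given a polynomial-time algorithm for the promise problem, we could run it for its allotted time and test its output. The output passes exactly when $\varphi$ is satisfiable. ∎

Theorem 1 concerns exact optimization, and its proof relies on probabilities that are exactly zero. The next theorem also covers approximate optimization and strictly positive tables, such as those given by softmax parameters.

**Theorem 2** *Let $m\ge12$ be even and let $0<\delta<1$. From a 3-CNF formula $\varphi$ one can construct, in time polynomial in $|\varphi|$, $m$ and $\log(1/\delta)$, a shallow structure and $m$ instances such that*

$$\begin{aligned}\varphi\text{ satisfiable}&\ \Longrightarrow\ \mathrm{OPT}=0,\\ \varphi\text{ unsatisfiable}&\ \Longrightarrow\ \mathrm{OPT}\le-\Big(1-\frac{10}{m}\Big)\ln2+\delta .\end{aligned}$$

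*The conditional probability of each label can be computed with linearly many arithmetic operations. Consequently, for every fixed even $m\ge12$ and every constant $\gamma<(1-10/m)\ln2$, it is NP-hard to find CPtables within $\gamma$ of $\mathrm{OPT}$ on samples of size $m$.*

Uniform tables are always within $\ln2$ of $\mathrm{OPT}$. The bound on $\gamma$ is therefore best possible, apart from the number $10$.

**Proof:** We build a cell that has six roles and cannot transmit a bit well in all of them. From these cells we build a block in which, if $\varphi$ is unsatisfiable, one of six routes must lose information. Repeating the block then disables all but five routes.

**Strength of a matrix.** For a positive matrix $M=\begin{pmatrix}a&b\\c&d\end{pmatrix}$, put

$$\Delta(M)=\Big|\ln\frac{ad}{bc}\Big|,\qquad \tau(M)=\tanh\frac{\Delta(M)}4<1 .$$

Neither quantity changes when rows or columns are rescaled. Moreover,

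$$\Delta(M\circ M')\le\Delta(M)+\Delta(M'),\qquad \tau(MM')\le\tau(M)\,\tau(M'). \tag{2}$$

The first inequality is immediate. The second is due to Birkhoff (Bir57). To check it, let $g_M(t)=\ln\frac{ae^t+b}{ce^t+d}$. Then $g_{MM'}(t)=g_M(g_{M'}(t))$, and

$$\sup_t|g_M'(t)|=\sup_t\frac{|ad-bc|}{ad+bc+ace^t+bde^{-t}}=\frac{|\sqrt{ad}-\sqrt{bc}|}{\sqrt{ad}+\sqrt{bc}}=\tau(M).$$

The chain rule gives the claim.

**The cell.** Each cell is now a root $H$ with four children $X_1,\dots,X_4$. Table II defines six kinds of visit, called *roles*. Given positive tables, a role is *weak* at a cell if its middle-edge matrix has $\Delta\le\ln2$.

*Table II. The six roles. The node $H$ is never observed.*

| role | $X_1$ | $X_2$ | $X_3$ | $X_4$ |
|:-:|:-:|:-:|:-:|:-:|
| 1 | $+$ | $+$ | entry | exit |
| 2 | $+$ | $-$ | entry | exit |
| 3 | $-$ | $+$ | entry | exit |
| 4 | $-$ | $-$ | entry | exit |
| 5 | entry | exit | $+$ | $+$ |
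| 6 | entry | exit | $+$ | $-$ |

*Claim 1. Under any positive tables, every cell has a weak role.*

Every positive function of $(h,x)\in\{\pm1\}^2$ has the form $\exp(\alpha+\beta h+\kappa x+whx)$. Multiply the tables of the cell and sum over $H$. This gives

$$P(x_1,\dots,x_4)\ \propto\ \exp\Big(\sum_i\kappa_ix_i\Big)\,\cosh\Big(f+\sum_iw_ix_i\Big)$$

for some real numbers $f,\kappa_i,w_i$.

For a given role, let $p$ and $q$ be the weights $w_i$ of its entry and exit. Let $t$ be $f$ plus the two clamped terms $w_ix_i$. The identity $2\cosh(t+s)\cosh(t-s)=\cosh2t+\cosh2s$ gives

$$\Delta=\left|\ln\frac{\cosh2t+\cosh2(p+q)}{\cosh2t+\cosh2(p-q)}\right|. \tag{3}$$

If $|t|\ge|p|+|q|$, the numerator and denominator both lie between $\cosh 2t$ and $2\cosh2t$, so the role is weak.

Suppose that no role is weak. Roles 1–4 and roles 5–6 then give, respectively,

$$|f|+|w_1|+|w_2|<|w_3|+|w_4|,\qquad |f+w_3|+|w_4|<|w_1|+|w_2| .$$

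Adding these yields $|f|+|f+w_3|<|w_3|$, which contradicts the triangle inequality. This proves Claim 1.

*Claim 2. For each $\lambda>0$ and $k\in\{5,6\}$, some positive tables give $\Delta\ge4\lambda-\ln4$ to roles $1,2,3,4$ and $k$.*

Make $H$ uniform and set $P(X_i=x\mid h)=e^{w_ihx}/(2\cosh w_i)$, so that $f=0$. Take $w_1=w_2=\lambda$ and $w_3=2\lambda$. Take $w_4=-2\lambda$ if $k=5$, and $w_4=2\lambda$ if $k=6$.

Role $k$ has $t=0$, so (3) gives $e^\Delta=(1+\cosh4\lambda)/2$. Roles 1–4 have $|t|\le2\lambda$, so $e^\Delta\ge\cosh8\lambda/(1+\cosh4\lambda)$. Both expressions are at least $e^{4\lambda}/4$. This proves Claim 2.

**The block.** A *block* has one cell for each literal occurrence in $\varphi$. It also has six *lanes*, which will become parts of routes. Lane $i$ visits the cells in role $i$. Lanes 1–4 visit all the cells in series. Lane 5 has the variable layout, and lane 6 has the clause layout.

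*Claim 3. If $\varphi$ is unsatisfiable then, under any positive tables, every block has a lane whose matrix satisfies $\tau\le1/2$.*

By (2), $\Delta$ of a series composition is at most $\Delta$ of each component. Hence a branch containing a weak visit has $\Delta\le\ln2$. A parallel group has at most three branches. If each of them contains a weak visit, then the group, and so the whole lane, has $\Delta\le\ln8$.

Suppose that all six lanes have $\Delta>\ln8$. Then each lane has a path with no weak visit. As $\varphi$ is unsatisfiable, the paths in lanes 5 and 6 share a cell. The paths in lanes 1–4 contain this cell too, which contradicts Claim 1.

So some lane has $\Delta\le\ln8$, and hence $\tau\le(\sqrt8-1)/(\sqrt8+1)<1/2$. This proves Claim 3.

**The sample.** Let $r=m/2$ and $T=\lceil\log_2(1/\delta)\rceil$. For each six-element set $U\subseteq\{1,\dots,r\}$, create $6T$ new blocks. In each of them, assign the six lanes bijectively to the members of $U$. Route $R_j$ is the series composition of all lanes assigned to $j$. It contributes two instances,

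$$\big\langle (S=+,\ \mathbf e_{R_j}),\ +\big\rangle\qquad\text{and}\qquad\big\langle (S=-,\ \mathbf e_{R_j}),\ -\big\rangle .$$

The structure is shallow and has $N=O(m^6T|\varphi|)$ nodes. Equation (1) evaluates each instance.

**Satisfiable formulas.** Fix a satisfying assignment. In every block, apply Claim 2 with $k=5$ to the cells of false occurrences, and with $k=6$ to the cells of true occurrences. The cell tables are positive, so all clamps have positive probability.

In each lane 5, select the path of the assignment. In each lane 6, select a path of true occurrences. The other lanes have only one path. Every selected visit then has $\Delta\ge4\lambda-\ln4$ on its middle edge.

Two positive $2\times2$ matrices with the same ratio $ad/bc$ differ only by row and column scalings. The two links of a selected visit can supply these scalings, together with a column exchange if $ad<bc$. Multiplying a link matrix by a small constant keeps its entries in $[0,1]$. So we can make the matrix of the visit proportional to

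$$\begin{pmatrix}1&\eta\\ \eta&1\end{pmatrix},\qquad \eta=e^{-\Delta/2}\le2e^{-2\lambda}.$$

No two visits share a link, so these choices do not conflict.

Given the evidence of a route, $C$ is now distributed as $S$ after at most $N$ independent flips, each of probability at most $2e^{-2\lambda}$. Every label thus has conditional probability at least $1-2Ne^{-2\lambda}$. Letting $\lambda\to\infty$ gives $\mathrm{OPT}=0$.

**Unsatisfiable formulas.** It suffices to consider positive tables. Fix a six-element set $U$. By Claim 3, each of its $6T$ blocks has a lane with $\tau\le1/2$. Some $j\in U$ owns at least $T$ of these lanes, and then (2) gives $\tau(W_{R_j})\le2^{-T}\le\delta$. As $U$ was arbitrary, at most five routes have $\tau>\delta$.

Consider a route with $\tau\le\delta$, and let $a,b$ be the conditional probabilities of its two labels. The matrix $P(C=c\mid S=s,\mathbf e_{R_j})$ is a rescaling of $W_{R_j}$, so it has the same $\Delta$. Hence

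$$ab\le e^{\Delta}(1-a)(1-b).$$

The Cauchy–Schwarz inequality gives $\sqrt{ab}+\sqrt{(1-a)(1-b)}\le1$. Together these yield

$$\sqrt{ab}\le\frac1{1+e^{-\Delta/2}}=\frac{1+\tau}2,$$

and so $\ln a+\ln b\le-2\ln2+2\delta$.

Apply this to $r-5$ of the routes, and bound the remaining terms by $0$:

$$\widehat{\mathrm{LCL}}\le\frac{(r-5)(-2\ln2+2\delta)}{2r}\le-\Big(1-\frac{10}m\Big)\ln2+\delta .$$

For the last statement of the theorem, choose $\delta<(1-10/m)\ln2-\gamma$. Evaluating any tables within $\gamma$ of $\mathrm{OPT}$ then decides whether $\varphi$ is satisfiable. ∎

For fixed $m$ and $\delta$, both reductions produce a number $N$ of nodes that is linear in the number of clauses. Under the Exponential Time Hypothesis, 3SAT with $K$ clauses has no $2^{o(K)}$-time algorithm (IPZ01). Under that hypothesis, neither of our problems can be solved in time $2^{o(N)}$.

## B. Two Instances, and Complete Instances

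The following propositions show that hardness of approximation on a bounded sample requires at least three instances, and requires missing values. They apply to every structure over Boolean variables. Running times are measured in the number of CPtable entries.

**Proposition 3** *For a sample of at most two instances, $\mathrm{OPT}$ is either $0$ or $-\ln2$. Its value, and CPtables within $\varepsilon$ of it, can be computed in time polynomial in the input size and $\log(1/\varepsilon)$.*

**Proof:** If all labels agree, make $C$ constant and everything else uniform. Otherwise let $\mathbf O=\mathbf o$ be the observations common to the two instances. Let $\mathbf D$ be the other variables that at least one instance observes.

If $\mathbf O$ d-separates $C$ from $\mathbf D$, both instances receive the posterior $P(C\mid\mathbf o)$. Then $\mathrm{OPT}=-\ln2$, and uniform tables attain it.

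Otherwise we use a construction of the kind found in completeness proofs for d-separation (Mee95). Take a path $\pi$ from $C$ to some $Z\in\mathbf D$ that is active given $\mathbf O$. For each collider on $\pi$, fix a shortest directed path from it to $\mathbf O$, called its *tail*. Repeatedly apply the first of the following steps that is possible.

1. If the tail of a collider $v$ meets $\pi$ again, first at $u$, replace the part of $\pi$ between $v$ and $u$ by that part of the tail. The new path is active, and $v$ is no longer a collider. If $u$ becomes a collider, acyclicity implies that the discarded part contained another one. So the number of colliders falls.
2. If an interior node of $\pi$ is in $\mathbf D$, end $\pi$ there.
3. If the tail of $v$ contains a node of $\mathbf D$, follow $\pi$ to $v$ and then follow the tail to that node.

Each step lowers the number of colliders, or shortens $\pi$ without raising that number. After polynomially many steps, each tail meets $\pi$ only at its start. Also, the endpoint $Z$ is the only node of $\mathbf D$ on $\pi$ or its tails.

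Call one value of each tail node "ok", using the observed value for nodes in $\mathbf O$. Set the tables as follows:

- A collider is ok exactly when its two parents on $\pi$ agree.
- Any other tail node is ok exactly when all its predecessors on tails are ok.
- A non-collider copies its parent on $\pi$, if it has one.
- Every other node is uniform and ignores its parents.

Given $\mathbf o$, all non-colliders on $\pi$ are equal, so $Z$ determines $C$. Say the first instance observes $Z$. By renaming the values of $Z$, we may let its observed value correspond to $c_1$.

If the second instance also observes $Z$, it observes the other value, and the tables are perfect. If not, choose a node of $\pi$ with no parent on $\pi$, and bias it so that $P(c_2\mid\mathbf o)=1-\varepsilon$. The score is then $\frac12\ln(1-\varepsilon)$, which is at least $-\varepsilon$ for $\varepsilon\le1/2$. ∎

**Proposition 4** *For fixed $m$ and $\varepsilon>0$, CPtables within $\varepsilon$ of $\mathrm{OPT}$ can be found in polynomial time on samples of $m$ complete instances.*

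**Proof:** Consider positive tables. The log-odds of the class in an instance is a sum of terms. One is a free parameter, indexed by the values of the parents of $C$. The others come from pairs $(Y,\mathbf f)$, where $Y$ is a child of $C$ and $\mathbf f$ assigns the other parents of $Y$.

Let $I^+$ and $I^-$ be the sets of instances that agree with $\mathbf f$ and have $Y=+$ and $Y=-$, respectively. The pair adds $\alpha=\ln(p/q)$ on $I^+$ and $\beta=\ln\frac{1-p}{1-q}$ on $I^-$, where $p$ and $q$ are its own two parameters. The possible values of $(\alpha,\beta)$ are $(0,0)$ and all vectors with $\alpha\beta<0$. Every vector in $\mathbb R^2$ is a sum of two such vectors.

Among the pairs with a given type $(I^+,I^-)$, we may therefore keep at most two and set $p=q=1/2$ in the rest. This does not change the attainable log-odds. What remains is described by the labels, the partition of the instances by the parents of $C$, and a count in $\{0,1,2\}$ for each of at most $3^m$ types.

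For fixed $m$ there are finitely many such descriptions. The algorithm can store a rational $\varepsilon$-optimal solution for each. ∎

## C. These Bounds vs Earlier Results

The closest result is Theorem 2 of (GSSZ05). Its proof builds on Cooper's network (Coo90), which was designed to make inference hard. In our Theorem 2, inference on every instance is easy, so the difficulty lies in choosing the parameters.

Greiner, Grove and Schuurmans (GGS97, Theorem 6) proved hardness for a related objective, the squared error on labeled queries, within a sufficiently small additive constant. That result does not bound the number of queries. Table III summarizes the comparison.

*Table III. Hardness of fitting the CPtables of a given structure.*

| result | objective | sample size | accuracy shown to be hard |
|---|---|---|---|
| (GGS97) | squared error | unbounded | some small additive constant |
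| (GSSZ05) | conditional likelihood | number of clauses $+\,1$ | exact |
| Theorem 1 | conditional likelihood | $3$ | exact |
| Theorem 2 | conditional likelihood | any even $m\ge12$ | any additive error below $(1-10/m)\ln2$ |

On the positive side, Roos et al. (RWG+05) showed that the complete-data problem reduces to logistic regression for a class of structures that includes naïve Bayes and TAN.

Hardness with a constant number of examples has a precedent in Judd's work on loading neural networks (Jud90). His networks have many output nodes, whereas each of our instances has one Boolean label. Encoding a truth assignment as a path through a chain of two-way branches is a device of Even, Itai and Shamir (EIS76). The quantity $\tau$ is Birkhoff's contraction coefficient (Bir57).

We leave three questions open. We do not know whether *exact* optimization is already hard with two instances. The least sample size at which approximation becomes hard lies between $3$ and $12$, and we have not determined it. Finally, the value $0$ in Theorem 2 is a supremum, and we do not know whether the same gap holds when perfect tables are promised.
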